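# SHARP LARGE DEVIATIONS FOR THE L¹ ERROR OF THE UNIVARIATE KERNEL DENSITY ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract:** We find an equivalent of the probability that the $L^1$ error of the kernel density estimator exceeds a fixed level, when $h_n\to0$ and $nh_n/\log n\to\infty$. Two cases are treated. The first is the error on the whole line, for a density which is positive and Lipschitz on a compact interval and zero elsewhere, and a kernel concave on its support; one critical level is excluded. The second is the error on a compact interval of mass at least $1/6$, for a Lipschitz density positive on that interval and a regular kernel, possibly with unbounded support. The distribution-free exponent is corrected by an isoperimetric term of order $nh_n$. Given the deviation, the estimator crosses the density on the interval a bounded number of times, with probability tending to one. The formula fails when $nh_n$ is a small multiple of $\log n$.

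**Key words:** kernel density estimator, $L^1$ error, sharp large deviations, Cramér's condition, isoperimetric problem.

## 1 Introduction

Let $\bar Y_n$ be the mean of $n$ centered i.i.d. non-lattice random variables. Under suitable moment conditions, Cramér's theorem gives the exponential rate $I(\alpha)$ of its tail, and Bahadur and Rao [1] determined the tail itself:

$$\mathbb P(\bar Y_n>\alpha)=\frac{\exp(-nI(\alpha))}{\tau_\alpha\sigma_\alpha(2\pi n)^{1/2}}(1+o(1)).\tag{1}$$

Only a statement of this second kind approximates the level of a test with a small relative error.

Now let $X_1,\dots,X_n$ be i.i.d. with density $f$ on $\mathbb R$. For a kernel $K$ and a bandwidth $h=h_n$, the kernel density estimator is

$$\hat f_n(x)=\frac1{nh}\sum_{i=1}^nK\Big(\frac{x-X_i}h\Big).$$

At a fixed point $x$, its logarithmic large deviations are due to Louani [15], and Joutard [13] proved the analogue of (1) when $nh^2$ converges.

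A test of fit requires a global distance, such as the $L^1$ error $D_n=\int|\hat f_n-f|$. Devroye [6] showed that $\mathbb P(D_n>\alpha)$ decays exponentially. Louani [16] and Lei, Wu and Xie [14] found the rate $\Lambda^*(\alpha)$; see [2] for histograms. This rate does not depend on $f$, $K$ or $h$. A central limit theorem [11] and moderate deviation results [10, 17] are also available. To our knowledge, no equivalent of $\mathbb P(D_n>\alpha)$ has been published for fixed $\alpha$.

The difficulty is that $D_n$ is a supremum of empirical means indexed by all measurable sets. Every set of a certain probability attains the rate, so there is no single exponential change of probability around which to expand.

We obtain the equivalent in the two cases described in Section 2.1, namely the total error for a density bounded below on its support $[0,1]$, and the error on an interval. Suppose for instance that $f$ is also log-concave and $C^1$, and that $nh^2\to c_\infty\ge0$. The result then reads

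$$\mathbb P(D_n>\alpha)=\sum_{\varepsilon=\pm}\frac{A\,\omega^{1/2}\exp[-n\Lambda^*(\alpha)-nh\,\mathcal E_\varepsilon+c_\infty H_\varepsilon]}{\tau\,(2\pi nh f(\theta_\varepsilon)\Lambda''(\tau))^{1/2}}\,(1+o(1)),\tag{2}$$

where $\theta_\pm$ are two quantiles of $f$ and all the constants are given below. The theorems also cover larger bandwidths, such as $h=n^{-1/5}$. We do not treat the total error for densities with unbounded support, nor higher dimensions.

The reason for (2) is that each change of sign of $\hat f_n-f$ costs a factor $\exp(-\mathrm{const}\cdot nh)$. The sample therefore separates into a dense and a sparse region with the cheapest possible boundary, as in the theory of phase separation [5]. Deterministic functionals similar to our boundary cost are studied in [8]. We borrow three further ideas: the ordering argument of Edmonds [7] for submodular functions, the weak Cramér condition of Hall [12] and Joutard [13], and Berman's use of sojourns to study a maximum [3].

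Section 2 computes the cost of the changes of sign. Section 3 contains the main theorem and shows that it fails for smaller bandwidths. Section 4 deals with log-concave densities.

## 2 Large deviations and changes of sign

### 2.1 Notations and assumptions

Let $\mu$ be the law of $X_1$ and $P_n$ the empirical measure. We write $\mu(\phi)=\int\phi\,d\mu$, $J=[0,1]$, $\rho=\mu(J)$, $K_h=h^{-1}K(\cdot/h)$, $G(z)=\int_{-\infty}^zK$ and $\bar G=1-G$. The positive constants $c,C$ do not depend on $n$ and may change from line to line. Two assumptions are common to both cases.

**(A.1)** $K$ is an even probability density, nonincreasing on $\mathbb R_+$, with $\int z^2K(z)dz<\infty$. It is absolutely continuous, and $K'$ (taken right-continuous) has bounded variation.

**(A.2)** $h\to0$ and $nh/\log n\to\infty$.

#### 2.1.1 First case: the total error

Here $D_n=\int_{\mathbb R}|\hat f_n-f|$, and we put $s_{\rm out}=1$. Let $\tau_c$ be the positive root of $t=1-e^{-2t}$ and let $\alpha_c=2-1/\tau_c\approx0.745$.

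**(B.1)** $f$ is positive and Lipschitz on $J$ and vanishes outside $J$. The kernel has support $[-1,1]$ and is concave there. Moreover $0<\alpha<2$ and $\alpha\ne\alpha_c$.

The Epanechnikov and triangular kernels are examples.

#### 2.1.2 Second case: the error on an interval

Here $D_n=\int_J|\hat f_n-f|$, and we put $s_{\rm out}=0$.

**(B.2)** $f$ is Lipschitz on $\mathbb R$ and positive on $J$. Moreover $\rho\ge1/6$ and $0<\alpha<1+\rho$.

Any kernel satisfying (A.1) is allowed, in particular the Gaussian and Laplace kernels.

#### 2.1.3 The rate function

For $|b|\le\rho$, the function $M(t,b)=1-\rho+\rho\cosh t+b\sinh t$ is the Laplace transform of a law on $\{-1,0,1\}$. For $t>0$ we have

$$0<\frac{\sinh t}t-1\le\frac{\cosh t-1}3<\frac{e^t-1}6,$$

so that $M(t,-\rho)<\sinh t/t<M(t,\rho)$. Hence the maximum

$$\Lambda(t)=\max_{|b|\le\rho}\{\log M(t,b)-tb\}=\log\frac{\sinh t}t-1+t\,\frac{1-\rho+\rho\cosh t}{\sinh t}$$

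is attained at the interior point where $M(t,b)=\sinh t/t$. The function $\Lambda$ is convex and analytic, and $\Lambda'$ increases from $0$ to $1+\rho$. Define $\tau,Z,\beta,v$ by

$$\Lambda'(\tau)=\alpha,\qquad Z=\frac{\sinh\tau}\tau=M(\tau,\beta),\qquad v=\partial_t^2\log M(\tau,\beta)>0.$$

Then $\partial_t\log M(\tau,\beta)=\alpha+\beta$. The rate is $\Lambda^*=\Lambda^*(\alpha)=\tau(\alpha+\beta)-\log Z$. When $\rho=1$, it is the rate of [14, 16], and $\Lambda'(\tau_c)=\alpha_c$.

A *sign function* is a measurable $s$ equal to $\pm1$ on $J$ and to $s_{\rm out}$ elsewhere. Functions equal almost everywhere are identified. Set

$$u_s=K_h*s,\qquad b_s=\mu(s),\qquad Y_n(s)=\int s(\hat f_n-f)=P_n(u_s)-b_s.$$

Let $\hat s$ be the sign function which, on $J$, equals $+1$ exactly where $\hat f_n>f$. Then

$$D_n=Y_n(\hat s),\qquad D_n-Y_n(s)=2\int_{\{s\ne\hat s\}}|\hat f_n-f|.\tag{3}$$

The Cramér transform of $Y_n(s)$ at $\alpha$ is

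$$I_h(s)=\sup_{t\ge0}\{t\alpha-L_s(t)\},\qquad L_s(t)=\log\mu(e^{tu_s})-tb_s.$$

We measure the effect of smoothing by the *energy* $\mathcal E_h(s)=(hZ)^{-1}\mu(e^{\tau s}-e^{\tau u_s})$. Since $\mu(e^{\tau s})=M(\tau,b_s)$, we have $\mu(e^{\tau u_s})=Z(1+z_s)$ with $z_s=\tau(b_s-\beta)-h\mathcal E_h(s)$. This gives the identity

$$\tau\alpha-L_s(\tau)=\Lambda^*+h\,\mathcal E_h(s)+\Delta(z_s),\qquad\Delta(z)=z-\log(1+z)\ge0.\tag{4}$$

Finally let $W(u)=\cosh\tau+u\sinh\tau-e^{\tau u}$. This function is positive on $(-1,1)$ and vanishes at $\pm1$. Put

$$\sigma=\frac1Z\int W(2G(z)-1)\,dz,\qquad\omega=\frac1Z\int K^2(z)e^{\tau(2G(z)-1)}dz.$$

### 2.2 The cost of one change of sign

Assume (A.1) and one of (B.1), (B.2). We first look at sign functions on the scale $h$.

A *profile* is a measurable $a:\mathbb R\to[-1,1]$ equal to a constant $\varepsilon=\pm1$ near $+\infty$. It is an *interior* profile if it is also equal to $+1$ or $-1$ near $-\infty$. It is an *edge* profile if $a=s_{\rm out}$ on $\mathbb R_-$. The two kinds are kept distinct, and their energies are defined by

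$$Z\,E(a)=\begin{cases}\int_{\mathbb R}W(K*a)&\text{(interior),}\\[2pt]\int_0^\infty W(K*a)+\sinh\tau\int_{\mathbb R}a\,(1_{\mathbb R_+}-G)&\text{(edge, first case),}\\[2pt]\int_0^\infty W(K*a)+\int_{-\infty}^0[W(K*a)-W(0)]&\text{(edge, second case).}\end{cases}$$

Let $\chi=1_{\mathbb R_+}$ for an edge profile in the first case, and $\chi=1$ otherwise. Set

$$g_a=Z^{-1}K*(\chi\,e^{\tau K*a}).$$

This $C^1$ function increases with $a$. It will be the local shape of $\hat f_n/f$. A *step* is an interior profile equal to $-\varepsilon$ before some point $y$ and to $\varepsilon$ after it. For a step,

$$E(a)=\sigma,\qquad g_a(y)=Z^{-1}\int_0^1e^{\tau(2w-1)}dw=1,\qquad g_a'(y)=2\varepsilon\tau\omega.\tag{5}$$

For $y\ge0$, let $r_y^\varepsilon$ be the edge profile equal to $-\varepsilon$ on $(0,y)$ and to $\varepsilon$ on $(y,\infty)$. Put $\gamma_\varepsilon(y)=\varepsilon\,(g_{r^\varepsilon_y}(y)-1)$.

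**Lemma 2.1.** *In the first case with $\alpha<\alpha_c$, there is $\ell\in(0,1)$ such that $\gamma_+<0$ on $[0,\ell)$, $\gamma_+\ge0$ on $[\ell,\infty)$ and $\gamma_+'(\ell)>0$. For every other choice of case, level and sign, $\gamma_\varepsilon\ge0$ and $\gamma_\varepsilon(0)>0$.*

We write $\ell_+=\ell$ in the former situation and $\ell_\varepsilon=0$ in the others.

*Proof.* In the second case, and in the first case with $\varepsilon=-1$, compare $r_y^\varepsilon$ with the step at $y$ and use (5).

Consider the first case with $\varepsilon=+1$. Then $\gamma_+(0)=\tau/(1-e^{-2\tau})-1$ has the sign of $\alpha-\alpha_c$. We have $K*r^+_y(x)=2\bar G(x)+2\bar G(y-x)-1$. With $N=e^{2\tau\bar G}-1$, this gives

$$(e^{2\tau}-1)(1+\gamma_+(y))=\int_0^\infty|N'(y-x)|\,(1+N(x))\,dx.$$

After an integration by parts,

$$(e^{2\tau}-1)\gamma_+(y)=\int_0^1[N(y-x)-N(y)]\,|N'(x)|\,dx-N(y).$$

This is nonnegative for $y\ge1$ and positive at $y=1$. For $0\le y<1$ it equals $N(y)(\mathcal R(y)-1)$, where

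$$\mathcal R(y)=\int_0^1\Big(\frac{N(y-x)}{N(y)}-1\Big)|N'(x)|\,dx.$$

Suppose first that $e^\tau-1>2\tau$. The ratio $N/\bar G$ is nonincreasing, and $\bar G$ is log-concave because $K$ is. Therefore

$$\frac{N(y-x)}{N(y)}\ge\frac{\bar G(y-x)}{\bar G(y)}\ge\frac{\bar G(-x)}{\bar G(0)}=2-2\bar G(x).$$

It follows that $\mathcal R(y)\ge\int_0^{1/2}(1-2w)\,2\tau e^{2\tau w}dw=(e^\tau-1)/\tau-1>1$. Thus $\gamma_+>0$ on $[0,1]$.

Suppose now that $e^\tau-1\le2\tau$. The logarithmic derivative of $|N'|/N$ is $K'/K+2\tau K/N$, which is positive on $(-1,0)$. On $(0,1)$ we have $2\tau\bar G<\tau$, hence $N<4\tau\bar G$. We also have $2\bar G|K'|\le K^2$ there, since $K$ lies below its tangents. So the logarithmic derivative is positive on $(0,1)$ too. Consequently $\mathcal R'>0$, and $\gamma_+$ has at most one zero in $[0,1)$, with a positive derivative there. The sign of $\gamma_+(0)$ decides whether this zero exists. $\square$

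**Lemma 2.2.**

*(i) An interior profile with equal values at $\pm\infty$ has $E\ge0$, with equality only for constants. One with opposite values has $E\ge\sigma$, with equality only for steps.*

*(ii) The unique minimizer of $E$ among edge profiles with value $\varepsilon$ at $+\infty$ is $r^\varepsilon_{\ell_\varepsilon}$. The minimal values $\sigma_\varepsilon$ satisfy $|\sigma_+-\sigma_-|<\sigma$.*

*(iii) For each of these minimizers $a$, the function $g_a-1$ has a simple zero at the jump of $a$, if there is one. Elsewhere it is nonzero and has the sign of $a$. For edge profiles this refers to $[0,\infty)$, with $a(0)=a(0+)$.*

*Proof.* The first claim holds because $W>0$ on $(-1,1)$. An interior profile with opposite values can be translated so that $a=-\varepsilon$ on $\mathbb R_-$. We then treat it together with the edge profiles, taking for $r_y^\varepsilon$ the step at $y$, with $\gamma_\varepsilon\equiv0$ and $\ell_\varepsilon=0$.

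Let $a_y$ be equal to $a$ on $(-\infty,y)$ and to $\varepsilon$ on $(y,\infty)$. Since $W'(u)=\tau(Z-e^{\tau u})$, the Lipschitz function $y\mapsto E(a_y)$ has derivative $\tau(a(y)-\varepsilon)(1-g_{a_y}(y))$ for almost every $y>0$. Since $\varepsilon a_y\ge\varepsilon r^\varepsilon_y$, Lemma 2.1 gives

$$\begin{aligned}E(a)-E(r_0^\varepsilon)&=\tau\int_0^\infty(1-\varepsilon a(y))\,\varepsilon\,(g_{a_y}(y)-1)\,dy\\&\ge\tau\int_0^\infty(1-\varepsilon a)\gamma_\varepsilon\ \ge\ 2\tau\int_0^{\ell_\varepsilon}\gamma_\varepsilon=E(r^\varepsilon_{\ell_\varepsilon})-E(r^\varepsilon_0).\end{aligned}$$

Fix $\delta>0$ with $K(\delta)>0$, and suppose that the first inequality is an equality. Then, for almost every $y>0$ with $a(y)\neq\varepsilon$, we have $a=-\varepsilon$ almost everywhere on $(y-\delta,y)\cap\mathbb R_+$. Starting from the essential supremum of $\{a\ne\varepsilon\}$ and moving to the left, we find that $a=r^\varepsilon_y$ for some $y$. At an edge, equality in the second inequality then forces $y=\ell_\varepsilon$.

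We now compare $\sigma_+$ and $\sigma_-$. In the first case, take the minimizer for $-\varepsilon$ and change it to $\varepsilon$ on $(4,\infty)$. The result has energy $\sigma_{-\varepsilon}+\sigma$, which exceeds $\sigma_\varepsilon$ by uniqueness. In the second case, $Z(\sigma_+-\sigma_-)=\int[W(G)-W(-G)]$. For $0<w<1$ we have $W(w)\ge W(-w)$ and

$$W(2w-1)-W(w)+W(-w)=2\sinh(\tau w)\,(1-e^{\tau(w-1)})>0.$$

This proves (ii).

For constants, (iii) follows from $e^{-\tau}<Z<e^\tau$. For steps it follows from (5) and the monotonicity of $g_a$. For $a=r^\varepsilon_{\ell_\varepsilon}$, comparison with $r_y^\varepsilon$ shows that $\varepsilon(g_a(y)-1)-\gamma_\varepsilon(y)$ has the sign of $y-\ell_\varepsilon$. We conclude by Lemma 2.1. In particular $g_a'(\ell)\ge\gamma_+'(\ell)>0$ when $\ell_+>0$. $\square$

### 2.3 The isoperimetric problem

A *pattern* is a sign function $p$ with finitely many jumps $\theta_1<\dots<\theta_k$ in $(0,1)$. Define

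$$\mathcal E(p)=\sigma\sum_{j=1}^kf(\theta_j)+\sigma_{p(0+)}f(0)+\sigma_{p(1-)}f(1),\qquad\mathcal E_*=\inf\{\mathcal E(p):b_p=\beta\}.$$

The inequality $|\sigma_+-\sigma_-|<\sigma$ has the following consequence.

**(M)** If patterns $p_i$ have the same number of jumps and the same initial sign, and if their jumps converge, then the limit $p$ satisfies $\mathcal E(p)\le\lim\mathcal E(p_i)$. The inequality is strict if two jumps merge or if one reaches an end of $J$.

A bound on the energy bounds the number of jumps. Hence $\mathcal E_*$ is attained, and we call the minimizers *optimal*. They have at least one jump, since $|\beta|<\rho$. By (M), we can fix $\eta>0$ such that all their intervals of constancy in $J$ have length at least $2\eta$.

We define a family $\Theta_h$ of sign functions. Start from the patterns with $k\ge1$ whose intervals of constancy in $J$ have length at least $\eta$. If $\ell_+=0$, these form $\Theta_h$. If $\ell_+>0$, then at each end of $J$ where the pattern is $+1$ we change it to $-1$ on a *collar*, that is, a subinterval of $J$ containing this end, of any length $hy$ with $y\in[\ell/2,2\ell]$. The points $\theta_j$ are called *ordinary* jumps.

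Divide $J$ into $\lceil1/h\rceil$ closed *cells* of equal length. Let $\mathcal S_m$ be the set of sign functions which are constant on each interval remaining in $J$ after at most $m$ cells have been removed.

**Lemma 2.3.**

*(i) For every sign function, $\mathcal E_h(s)\ge(hZ)^{-1}\int_JW(u_s)f-C$.*

*(ii) Uniformly on $\Theta_h$,*
$$\mathcal E_h(s)=\sigma\sum_jf(\theta_j)+f(0)E(a^0)+f(1)E(a^1)+o(1),$$
*where $a^0,a^1$ are the profiles $r^\varepsilon_y$ which describe $s$ at the two ends.*

*(iii) Fix $m$, and let $s_n\in\mathcal S_m$ with $b_{s_n}\to\beta$. Then $\liminf\mathcal E_h(s_n)\ge\mathcal E_*$. If $\mathcal E_h(s_n)\to\mathcal E_*$, then along a subsequence $\|s_n-s_n'\|_1=o(h)$ for some $s_n'\in\Theta_h$ whose collars have length $h\ell$ and whose ordinary jumps converge to those of an optimal pattern.*

*Proof.* By the definition of $W$,

$$hZ\,\mathcal E_h(s)=\int_JW(u_s)f+\int_{J^c}[W(u_s)-W(s_{\rm out})]f+\sinh\tau\int s\,(f-K_h*f).\tag{6}$$

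Since $K$ is even, $h^{-1}(f-K_h*f)\to0$ wherever $f$ is differentiable. In the second case, the last term of (6) is therefore $o(h)$, uniformly in $s$. The middle term is controlled by $|u_s(hy)|\le G(y)$ for $y<0$, and by the similar bound at $1$. In the first case the middle term vanishes, and

$$\int s(f-K_h*f)=h\int[f(0)s(hy)+f(1)s(1-hy)](1_{\mathbb R_+}-G)(y)\,dy+o(h).$$

This proves (i). For $s\in\Theta_h$ we have $W(u_s)\le C\sum_x\bar G(|\cdot-x|/h)$ on $J$, where $x$ runs over the jumps and the ends. So (ii) follows by dominated convergence.

For (iii), pass to a subsequence along which the removed cells converge and the signs between them are fixed. We also require that their distances to each other and to the ends, divided by $h$, converge in $[0,\infty]$. The cells and the two ends then form clusters of diameter $O(h)$, at mutual distances much larger than $h$.

Choose a point $x_n^i$ in each cluster, taking the end of $J$ when the cluster contains one, and let $x^i$ be its limit. Along a further subsequence, $s_n(x_n^i+h\,\cdot)$ converges weakly-$*$ to a profile $a^i$, with the orientation reversed at $1$. The convolutions with $K$ converge pointwise. Apply Fatou's lemma to the first term of (6), and dominated or weak convergence to the others. By Lemma 2.2 and (M),

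$$\liminf\mathcal E_h(s_n)\ge\sum_if(x^i)E(a^i)\ge\mathcal E(p)\ge\mathcal E_*,$$

where $p$ is the limit of $s_n$ in $L^1(J)$.

If equality holds throughout, then $p$ is optimal and each $a^i$ is a minimizer. Moreover, the interior clusters across which the sign changes have distinct limits in $(0,1)$. Weak convergence to a function with values $\pm1$ is convergence in $L^1_{\rm loc}$. Placing the steps accordingly gives $s_n'$. $\square$

## 3 Sharp large deviations for the $L^1$ error

### 3.1 Notations

The family $\Theta_h$ has finitely many *components*, indexed by the number of ordinary jumps and the initial sign of the pattern. An element of a component is determined by its jumps $x_1<\dots<x_d$ in $(0,1)$, those of the collars included. We write $ds=dx_1\cdots dx_d$.

Put $\kappa_j=2\tau\omega$ if $x_j$ is an ordinary jump, and $\kappa_j=g'_{r^+_\ell}(\ell)$ if it is the jump of a collar. Define

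$$w_n(s)=\prod_{j=1}^d\Big(\frac{n\tau\kappa_jf(x_j)}{\pi h}\Big)^{1/2},\qquad\Pi_n=\frac1{\tau(2\pi nv)^{1/2}}\int_{\Theta_h}w_n(s)\,e^{-nI_h(s)}\,ds.$$

Thus $\Pi_n$ is a finite sum of integrals of bounded dimension.

### 3.2 Main Theorem

**Theorem 3.1.** *Assume (A.1), (A.2), and either (B.1) or (B.2). Then*

$$\mathbb P(D_n>\alpha)=\Pi_n\,(1+o(1)),\tag{7}$$

*and*

$$\log\Pi_n=-n\Lambda^*(\alpha)-nh\,(\mathcal E_*+o(1)).\tag{8}$$

*Conditionally on $D_n>\alpha$, the variable $n(D_n-\alpha)$ converges in law to the exponential distribution of parameter $\tau$. With conditional probability tending to one, $\hat s$ belongs to $\Theta_h$ and its ordinary jumps are within $o(1)$ of those of an optimal pattern.*

**Remark 3.1.** The optimal pattern need not be unique or nondegenerate. In Section 4 we evaluate the integral for log-concave densities.

*Proof.* We first treat $Y_n(s)$ for a fixed $s$. We then describe $\hat f_n$ when $D_n$ is large. Finally we recover the tail of $D_n$ from the volume of $\{s:Y_n(s)>\alpha\}$.

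**Lemma 3.1.** *Fix $x\in\mathbb R$. Uniformly over $s\in\Theta_h$ with $|b_s-\beta|\le h^{1/3}$,*

$$I_h(s)=\tau\alpha-L_s(\tau)+O(h^2+(b_s-\beta)^2),\tag{9}$$

$$\mathbb P\big(n(Y_n(s)-\alpha)>x\big)=\frac{e^{-nI_h(s)-\tau x}}{\tau(2\pi nv)^{1/2}}(1+o(1)).\tag{10}$$

*Proof.* We have $\mu(|u_s-s|)=O(h)$. So $L_s$ and its derivatives differ from those of $\log M(t,\beta)-t\beta$ by $O(h+|b_s-\beta|)$, locally uniformly in $t$. The equation $L_s'(t)=\alpha$ therefore has a root $t_s=\tau+O(h+|b_s-\beta|)$, with $L_s''(t_s)\to v$. This gives (9).

Let the $X_i$ have the law $Q$ with density proportional to $e^{t_su_s}f$. Then $S=n(Y_n(s)-\alpha)$ is a sum of centered, uniformly bounded i.i.d. variables, with variance tending to $v$. Let $\varphi$ be their characteristic function.

On $[\theta_1-h,\theta_1+h]$ the density of $Q$ is bounded below, and $u_s(\theta_1+hy)\to\pm(2G(y)-1)$ uniformly. Since $G$ is continuous and not constant on $[-1,1]$, we have $|\int_{-1}^1e^{ir(2G(y)-1)}dy|<2$ for $r\ne0$. For fixed $0<r_0<r_1$ we obtain the Cramér condition

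$$\sup_{r_0\le|r|\le r_1}|\varphi(r)|\le1-ch.$$

By (A.2), $|\varphi|^n=o(n^{-1/2})$ on this range. The Taylor expansion of $\varphi$ near $0$ is uniform in $s$. These are the two estimates required in the proof of [9, Section XVI.4, Theorem 1] by Esseen's smoothing inequality. Hence the distribution function of the standardized sum equals its one-term Edgeworth expansion up to a uniform $o(n^{-1/2})$.

It follows that $(2\pi nv)^{1/2}Q^{\otimes n}(x<S\le x+y)$ tends to $y$ for each $y>0$, and is bounded by $C(1+y)$. The probability in (10) equals

$$e^{-nI_h(s)}\int_0^\infty t_se^{-t_s(x+y)}\,Q^{\otimes n}(x<S\le x+y)\,dy,$$

and dominated convergence gives the result. $\square$

We can now prove (8). If $s\in\Theta_h$ and $I_h(s)\le\Lambda^*+Ch$, then $b_s\to\beta$ by (4). So (4) and Lemma 2.3(iii) give $\inf_{\Theta_h}I_h\ge\Lambda^*+h(\mathcal E_*-o(1))$.

Conversely, take an optimal pattern, add collars of length $h\ell$ where required, and move each jump by at most $1/n=o(h)$. By (4), (9) and Lemma 2.3(ii), all these functions satisfy $I_h=\Lambda^*+h(\mathcal E_*+o(1))$. Powers of $n$ are $e^{o(nh)}$, so (8) follows.

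The next lemma is a Chernoff bound which holds simultaneously for many test functions. Let $\Psi_m$ be the set of functions

$$\psi=\sum_j\pm F\Big(\frac{x_j-\cdot}h\Big),\qquad F\in\{K,K'\},$$

obtained by choosing at most $m$ cells and one point $x_j$ in each. Since $F$ is integrable and has bounded variation, $|\psi|\le C$ and $\int|\psi|\le Cmh$.

**Lemma 3.2.** *There is a sequence $\delta_n\to0$ with the following property. For each $\zeta>0$ there is an event of probability at least $1-e^{-n\zeta}$ on which*

$$P_n(\phi)-\log\mu(e^\phi)\le\zeta+\delta_nmh$$

*for all $m\ge1$ and all $\phi=\tau u_s+\lambda\psi$ with $s\in\mathcal S_m$, $\psi\in\Psi_m$ and $\lambda\in[0,1]$.*

*Proof.* Fix $\delta$ with $1/\delta\in\mathbb N$, and divide each cell into $1/\delta$ equal subcells. We round $\phi$ to a function $\tilde\phi$ as follows. Move each $x_j$ to the center $\tilde x_j$ of its subcell, and round $\lambda$ to a multiple of $\delta$. On each subcell of a cell removed for $s$, replace $s$ by its average rounded to a multiple of $\delta$. There are at most $(C_\delta/h^2)^m$ possible sets of rounded data, including the choice of the cells and signs.

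Let $V_F(z)$ be the variation of $F$ on $[z-\delta,z+\delta]$, so that $\int V_F\le C\delta$. The modification on a subcell $I$ with center $x_I$ changes $u_s(y)$ by at most

$$h^{-1}|I|\,(\delta K+2V_K)\big((x_I-y)/h\big).$$

Moving $x_j$ changes $\psi(y)$ by at most $V_F((\tilde x_j-y)/h)$. Therefore $|\phi-\tilde\phi|\le\mathfrak e$, where the function $\mathfrak e$ depends only on the rounded data and $\int\mathfrak e\le C\delta mh$.

Let $C_0$ bound all the $|\phi|$, and put $\bar\phi=\min(\tilde\phi+\mathfrak e,C_0)$. Then $\phi\le\bar\phi\le\phi+2\mathfrak e$. Since $f$ is bounded,

$$\log\mu(e^{\bar\phi})\le\log\mu(e^\phi)+C\delta mh.$$

By Markov's inequality, the event

$$P_n(\bar\phi)-\log\mu(e^{\bar\phi})>\zeta+\frac mn\log\frac{2C_\delta}{h^2}$$

has probability at most $e^{-n\zeta}(2C_\delta/h^2)^{-m}$. We sum over the rounded data and over $m$. This proves the inequality with $C\delta+(nh)^{-1}\log(2C_\delta/h^2)$ in place of $\delta_n$. By (A.2), this quantity tends to $0$ if $\delta\to0$ slowly enough. $\square$

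Let $\Omega_n$ be this event for $\zeta=\Lambda^*+h(\mathcal E_*+\epsilon_n)$. By (8) and (A.2), we can let $\epsilon_n\to0$ so slowly that

$$\mathbb P(\Omega_n^c)=o(n^{-q}\,\Pi_n)\quad\text{for every }q>0.\tag{11}$$

**Lemma 3.3.** *Consider any sequence of samples in $\Omega_n$ such that $D_n\ge\alpha-o(h)$. Then:*

*(i) $D_n=\alpha+o(h)$.*

*(ii) For large $n$, $\hat s\in\Theta_h$. Its collars have length $h(\ell+o(1))$, and its ordinary jumps are within $o(1)$ of those of an optimal pattern.*

*(iii) Let $\xi_1<\dots<\xi_d$ be the jumps of $\hat s$. For each $\delta>0$, the function $|\hat f_n-f|$ is eventually bounded away from zero on the points of $J$ at distance at least $\delta h$ from them. If $x-\xi_j=o(h)$, then*

$$|\hat f_n(x)-f(x)|=(1+o(1))\,\kappa_jf(\xi_j)\,|x-\xi_j|/h.$$

The same holds for samples indexed by any infinite set of integers $n$. So the conclusions are uniform on $\Omega_n\cap\{D_n\ge\alpha-C/n\}$.

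*Proof.* Write $s=\hat s$. Let $m$ be the number of cells containing a zero of $\hat f_n-f$, or $m=1$ if there is none. Then $s\in\mathcal S_m$ and $mh\le2$.

Let $Q_s$ have density $q_s=e^{\tau u_s}f/\mu(e^{\tau u_s})$. For $\psi\in\Psi_m$ we have $\log Q_s(e^{\lambda\psi})\le\lambda Q_s(\psi)+C\lambda^2mh$. Lemma 3.2, (3) and (4) then give

$$\tau(D_n-\alpha)+h\mathcal E_h(s)+\Delta(z_s)+\lambda(P_n-Q_s)(\psi)\le h\big(\mathcal E_*+\epsilon_n+\delta_nm+C\lambda^2m\big).\tag{12}$$

With $\lambda=0$ and Lemma 2.3(i), this shows that $z_s\to0$. Thus $\mu(e^{\tau u_s})\to Z$.

*The number $m$ is bounded.* We claim that there are $R,c>0$ such that, for large $n$, each $x\in[Rh,1-Rh]$ satisfies

$$\int_{x-Rh}^{x+Rh}W(u_s)\ge ch\qquad\text{or}\qquad|f(x)-K_h*q_s(x)|\ge c.\tag{13}$$

Indeed, $u_s$ is Lipschitz with constant $C/h$. Given $R$ and $\delta$, take $c$ small. If the first inequality fails, then $u_s$ stays within $\delta$ of one of the values $\pm1$ on the whole interval. In that case

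$$|K_h*q_s(x)-f(x)e^{\pm\tau}/Z|\le C(\delta+\bar G(R))+o(1).$$

Since $e^{-\tau}<Z<e^\tau$ and $\min_Jf>0$, the second inequality holds when $R$ is large and $\delta,c$ are small. This proves the claim.

Choose a zero $x_j$ in each cell containing one. With $F=K$ and suitable signs,

$$(P_n-Q_s)(\psi)=h\sum_j|f(x_j)-K_h*q_s(x_j)|.$$

The intervals $[x_j-Rh,x_j+Rh]$ have bounded overlap, and only boundedly many of them leave $J$. By (12), (13) and Lemma 2.3(i),

$$c\lambda m\le C+(\delta_n+C\lambda^2)m.$$

Taking $\lambda>0$ small and fixed shows that $m$ is bounded.

*The shape of $\hat f_n$.* With $\lambda=0$, (12) now gives

$$\tau(D_n-\alpha)/h+\mathcal E_h(s)\le\mathcal E_*+o(1).$$

So $\mathcal E_h(s)$ is bounded and $b_s\to\beta$. Lemma 2.3(iii) yields (i) and $\mathcal E_h(s)\to\mathcal E_*$.

Apply (12) once more, with $\psi$ reduced to one term of either sign. We get $\lambda|(P_n-Q_s)(\psi)|\le h(o(1)+C\lambda^2)$, uniformly in $\psi$. Since $\lambda$ is arbitrary, the choices $F=K$ and $F=K'$ give

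$$\sup_J\Big(|\hat f_n-K_h*q_s|+h\,|\hat f_n'-(K_h*q_s)'|\Big)\to0.\tag{14}$$

It suffices to prove (ii) and (iii) along a subsequence of any given subsequence. We may therefore use the functions $s'=s'_n$ of Lemma 2.3(iii). Since $\|u_s-u_{s'}\|_\infty\to0$, (14) holds with $q_{s'}$ in place of $q_s$.

Rescale by $h$ around an ordinary jump of $s'$ or an end of $J$, and let $x^*$ be the limit of this point. By (14) and the Lipschitz property of $f$, the rescaled restriction of $\hat f_n-f$ to $J$ converges to $f(x^*)(g_a-1)$, where $a$ is the corresponding minimizing profile. The convergence is locally uniform, and so is that of the almost everywhere defined derivatives.

Along points of $J$ whose distance to the jumps and the ends is much larger than $h$, the ratio $\hat f_n/f$ approaches $e^{\pm\tau}/Z\ne1$, according to the sign of $s'$.

By Lemma 2.2(iii), $\hat f_n-f$ therefore has exactly one zero near each jump of $s'$, at distance $o(h)$ from it, and no other zero in $J$. Assertions (ii) and (iii) follow. $\square$

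We return to the theorem. Put $U_n=n(D_n-\alpha)$. Fix $x\in\mathbb R$ and a component $T$ of $\Theta_h$, of dimension $d$. Let $\Pi_n^T$ be its contribution to $\Pi_n$, and consider the weighted volume

$$V_n(x)=\int_Tw_n(s)\,1\{n(Y_n(s)-\alpha)>x\}\,ds.$$

When $|b_s-\beta|>h^{1/3}$, (4) and Chernoff's bound show that both sides of (10) are $O(\exp(-n\Lambda^*-cnh^{2/3}))$. By (8), these $s$ are negligible. Lemma 3.1 thus gives

$$\mathbb E V_n(x)=e^{-\tau x}\,\Pi_n^T+o(\Pi_n).\tag{15}$$

We now compute $V_n(x)$ on $\Omega_n$. It vanishes if $U_n\le x$, so suppose $U_n>x$. If $s$ contributes to the integral, then $D_n-Y_n(s)=o(h)$ by Lemma 3.3(i). By (3) and Lemma 3.3(iii), the set $\{s\ne\hat s\}$ has measure $o(h)$. The intervals of constancy of $s$ and $\hat s$ have length at least $ch$. Hence $\hat s\in T$ and $x_j-\xi_j=o(h)$ for every $j$.

Conversely, if $\hat s\in T$, then any displacement of its jumps by $o(h)$ stays in $T$, by Lemma 3.3(ii). For such a displacement, (3) gives

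$$D_n-Y_n(s)=(1+o(1))\sum_j\kappa_jf(\xi_j)(x_j-\xi_j)^2/h.$$

The domain of integration is therefore enclosed between two ellipsoids of equivalent volumes. By the definition of $w_n$, uniformly on $\Omega_n$,

$$V_n(x)=(1+o(1))\,1\{\hat s\in T\}\,\frac{\tau^{d/2}(U_n-x)_+^{d/2}}{\Gamma(1+d/2)}.\tag{16}$$

Define the measures $\nu_n(B)=\mathbb P(\Omega_n,\ \hat s\in T,\ U_n\in B)/\Pi_n$. Pass to a subsequence along which $\Pi_n^T/\Pi_n\to c_T$ for every $T$. Since $V_n(x)\le n^C$, relations (11), (15) and (16) show that for every real $x$,

$$\int(y-x)_+^{d/2}\,\nu_n(dy)\to c_T\,\Gamma(1+d/2)\,\tau^{-d/2}e^{-\tau x}=\int(y-x)_+^{d/2}\,c_T\tau e^{-\tau y}dy.\tag{17}$$

In particular the $\nu_n$ are bounded on each half-line $[x,\infty)$. Moreover, for $x>0$,

$$\int_{y>2x}y^{d/2}\,\nu_n(dy)\le2^{d/2}\int(y-x)_+^{d/2}\,\nu_n(dy),$$

which gives uniform integrability at $+\infty$. So for any vague limit point $\nu$, the integral $\int(y-x)_+^{d/2}\nu(dy)$ equals the right side of (17).

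These integrals determine $\nu$. If $d$ is even, differentiate $d/2+1$ times in the sense of distributions. If $d$ is odd, first integrate against $(x-x')_+^{-1/2}dx$, which raises the exponent to an integer. Hence $\nu(dy)=c_T\tau e^{-\tau y}dy$, and $\nu_n((x,\infty))\to c_Te^{-\tau x}$.

Finally, sum over $T$ and use (11) and Lemma 3.3(ii). Since $\sum_Tc_T=1$ along every such subsequence,

$$\mathbb P(U_n>x)=e^{-\tau x}\,\Pi_n(1+o(1)).$$

This proves (7) and the exponential limit. The last assertion follows from (7), (11) and Lemma 3.3(ii). $\square$

### 3.3 The case of small bandwidths

The weaker condition $nh\to\infty$ suffices for the logarithmic rate [14]. It does not suffice for the theorem.

**Proposition 3.1.** *Assume (A.1) and either (B.1) or (B.2). There is $c_0>0$ such that, if $nh\to\infty$ and $nh\le c_0\log n$, then for large $n$*

$$\mathbb P(D_n>\alpha)\ge\exp(-n\Lambda^*+c_0n^{1/2}).$$

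*In particular $\mathbb P(D_n>\alpha)/\Pi_n\to\infty$.*

*Proof.* Let $s$ be an optimal pattern, and let the $X_i$ have law $Q_s$. The sum $S=n(Y_n(s)-\alpha)$ has mean $O(nh)$, so $S/(nv)^{1/2}$ is asymptotically standard normal.

Fix $\delta>0$ with $K(\delta)>0$. The set $\{s=-1\}$ contains at least $c/h$ disjoint intervals of length $\delta h$. Call such an interval *full* if it contains at least $j=\lceil C_1nh\rceil$ observations, where $C_1K(\delta)\ge\|f\|_\infty+1$. On a full interval $\hat f_n\ge f+1$. By (3), for large $n$, we have $U_n\ge S+B_n$, where $B_n$ is the number of full intervals.

An interval of probability $p\asymp h$ is full with probability at least $(np/j)^j(1-p)^n\ge e^{-Cnh}$. This exceeds $n^{-1/4}$ if $c_0$ is small. So $B_n$ has mean at least $cn^{3/4}/\log n$. Its variance is at most $n$ by the Efron–Stein inequality, since moving one observation changes it by at most $1$.

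The event $\{B_n\ge n^{1/2},\ -n^{1/2}<S<-n^{1/2}/2\}$ therefore has probability bounded below, and it implies $D_n>\alpha$. The density of the original law with respect to $Q_s^{\otimes n}$ is $\exp(-\tau S-n\Lambda^*+O(nh))$. This proves the lower bound. On the other hand, (4) gives $\Pi_n\le n^Ce^{-n\Lambda^*}$. $\square$

## 4 Sharp large deviations for log-concave densities

We add the following assumption.

**(C)** $f$ is log-concave on $J$. It is $C^1$ on $J$ in the first case, and on a neighborhood of $J$ in the second.

For $\varepsilon=\pm$, define $\theta_\varepsilon$ and $\mathcal E_\varepsilon$ by

$$\mu([0,\theta_\varepsilon])=\frac{\rho+\varepsilon\beta}2,\qquad\mathcal E_\varepsilon=\sigma f(\theta_\varepsilon)+\sigma_\varepsilon f(0)+\sigma_{-\varepsilon}f(1).$$

Take $\eta$ so small that $\theta_\pm\in[2\eta,1-2\eta]$. Let $T_\varepsilon$ be the component of $\Theta_h$ with a single ordinary jump, from $\varepsilon$ to $-\varepsilon$, and let $I_h^\varepsilon=\min_{T_\varepsilon}I_h$. Put

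$$A=\big(g'_{r^+_\ell}(\ell)/\gamma_+'(\ell)\big)^{1/2}\ \text{ if }\ell_+>0,\qquad A=1\ \text{ otherwise.}$$

**Theorem 4.1.** *Under (C) and the assumptions of Theorem 3.1, every optimal pattern has exactly one jump, and*

$$\mathbb P(D_n>\alpha)=\sum_{\varepsilon=\pm}\frac{A\,\omega^{1/2}\exp(-nI_h^\varepsilon)}{\tau\,(2\pi nhf(\theta_\varepsilon)\Lambda''(\tau))^{1/2}}\,(1+o(1)).\tag{18}$$

*Moreover $I_h^\varepsilon=\Lambda^*+h\mathcal E_\varepsilon-h^2H_\varepsilon+o(h^2)$, with $H_\varepsilon$ given by (21). In particular (2) holds when $nh^2\to c_\infty\in[0,\infty)$.*

*Proof.* For the first assertion we use the concavity argument of Bobkov [4]. Let $F_\mu(x)=\mu([0,x])$. By (C), $f\circ F_\mu^{-1}$ is concave on $[0,\rho]$. Suppose that an optimal pattern has at least two jumps, and shift $F_\mu(\theta_1)$ and $F_\mu(\theta_2)$ by the same amount. This preserves $b_p$. The energy is a concave function of the shift with an interior minimum, so it is constant. Shifting until $\theta_1$ reaches $0$ contradicts (M).

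By (4), Lemma 2.3(ii) and compactness, $I_h\ge\Lambda^*+h(\mathcal E_*+c)$ on the components other than $T_\pm$. By (8), they are negligible.

Parametrize $T_\varepsilon$ by its ordinary jump $\theta$. If $\ell_+>0$, it also has exactly one collar, of length $hy$, at an end $x_0$ of $J$. If $\ell_+=0$, the terms involving $y$ below are to be omitted. Write $L(t,\theta,y)=L_s(t)$ and

$$L_0(t,\theta)=\log M(t,b(\theta))-tb(\theta),\qquad b(\theta)=\varepsilon(2F_\mu(\theta)-\rho).$$

If $s$ jumps from $\varepsilon'$ to $-\varepsilon'$ at $x$, then

$$\partial_xL_s(t)=2\varepsilon't\left[\frac{\int K(z)e^{tu_s(x+hz)}f(x+hz)\,dz}{\mu(e^{tu_s})}-f(x)\right].\tag{19}$$

We differentiate this formula once more. For $x=\theta$, the function $u_s(\theta+hz)$ depends on $\theta$ only through the other discontinuities of $s$, which are at distance at least $c$. They contribute $O(h^{-1}K(c/h))=o(1)$ to the derivative of the integral. Hence $L\to L_0$ in $C^2$ with respect to $(t,\theta)$, locally, and uniformly in $y$.

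For the jump of the collar, (19) shows that $h^{-1}\partial_yL$ converges in $C^1$, and at rate $O(h)$ in the uniform norm. Its limit at $(\tau,\theta_\varepsilon,y)$ is $-2\tau f(x_0)\gamma_+(y)$.

Let $l(t,b)=\log M(t,b)-tb$. At $(\tau,\beta)$ we have $l_b=0$, $l_{bb}=-\tau^2$ and $l_{tt}=v$. Therefore $\Lambda''(\tau)=v+l_{tb}^2/\tau^2$. The second derivative of $b\mapsto\sup_t\{t\alpha-l(t,b)\}$ at $\beta$ is then $\tau^2+l_{tb}^2/v=\tau^2\Lambda''(\tau)/v$. So, as $h\to0$ and $(\theta,y)\to(\theta_\varepsilon,\ell)$,

$$\partial_\theta^2I_h\to\frac{4f^2(\theta_\varepsilon)\tau^2\Lambda''(\tau)}v,\qquad h^{-1}\partial_y^2I_h\to2\tau f(x_0)\gamma_+'(\ell),\qquad\partial_\theta\partial_yI_h=O(h).\tag{20}$$

Outside any fixed neighborhood of $(\theta_\varepsilon,\ell)$ we have $I_h\ge I_h^\varepsilon+ch$, by (4), (9) and Lemmas 2.2 and 2.3(ii). This region is negligible by (A.2). Laplace's method thus applies around the minimizer, in the variables $(\theta,h^{1/2}y)$. Together with their weights, the ordinary jump and the collar contribute respectively

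$$\Big(\frac{2n\tau^2\omega f(\theta_\varepsilon)}{\pi h}\Big)^{1/2}\Big(\frac{2\pi v}{4nf^2(\theta_\varepsilon)\tau^2\Lambda''(\tau)}\Big)^{1/2}=\Big(\frac{\omega v}{hf(\theta_\varepsilon)\Lambda''(\tau)}\Big)^{1/2}$$

and

$$\Big(\frac{n\tau g'_{r^+_\ell}(\ell)f(x_0)}{\pi h}\Big)^{1/2}\,h\,\Big(\frac{\pi}{nh\tau f(x_0)\gamma_+'(\ell)}\Big)^{1/2}=A.$$

With (7), this proves (18).

It remains to expand $I_h^\varepsilon$. Fix $y=\ell$, and let $a_x(z)=\lim s(x+hz)$ for $x\in\{0,\theta,1\}$. Since $K$ has a finite second moment, $\bar G(c/h)=o(h^2)$ and $\int_0^\infty z\bar G(z)dz<\infty$. Splitting the line between the three points, we get

$$\mu(e^{tu_s})=M(t,b_s)+\sum_{x\in\{0,\theta,1\}}\int\big(hf(x)+h^2f'(x)z\big)\big(e^{tK*a_x(z)}-e^{ta_x(z)}\big)dz+o(h^2).$$

In the first case, the integrals at $0$ and $1$ are restricted to the half-line pointing into $J$. Also $b_s$ equals $b(\theta)$ minus twice the mass of the collar. Expanding in $h$ defines functions $L_1,L_2$ of $(t,\theta)$ such that

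$$L=L_0+hL_1+h^2L_2+o(h^2).$$

The same computation for $\partial_tL$, and (19) for $\partial_\theta L$, give $\nabla L=\nabla L_0+h\nabla L_1+o(h)$. By (4) and Lemma 2.3(ii), $L_1(\tau,\theta_\varepsilon)=-\mathcal E_\varepsilon$.

The matrix $\nabla^2L_0(\tau,\theta_\varepsilon)$ has a negative determinant. So $t\alpha-L$ has a unique critical point near $(\tau,\theta_\varepsilon)$, at distance $O(h)$ from it. By Taylor's formula, its critical value is $\Lambda^*+h\mathcal E_\varepsilon-h^2H_\varepsilon+o(h^2)$, where

$$H_\varepsilon=\Big[L_2-\tfrac12\,\nabla L_1^{\mathsf T}(\nabla^2L_0)^{-1}\nabla L_1\Big](\tau,\theta_\varepsilon).\tag{21}$$

At this critical point $\partial_yI_h=O(h^2)$, since $\gamma_+(\ell)=0$. By (20), minimizing also over $y$ changes the value by only $O(h^3)$. $\square$

**Remark 4.1.** Consider the test of uniformity on $[0,1]$, in the first case, with $\alpha>\alpha_c$. There is no collar. For small $h$ and $s\in T_\pm$, we have exactly $\mu(e^{tu_s})=M(t,b_s)-h\,m_K(t)$, where

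$$m_K(t)=\int_0^1\big[e^t+2e^{-t}-e^{t(2G(z)-1)}-2e^{-t(2G(z)-1)}\big]dz.$$

The critical value of $b_s$ solves $\mu(e^{tu_s})=\sinh t/t$. For every bandwidth satisfying (A.2), (18) becomes

$$\mathbb P(D_n>\alpha)=\frac{2\omega^{1/2}(1+o(1))}{\tau(2\pi nh\Lambda''(\tau))^{1/2}}\exp\Big(-n\max_{\tau/2\le t\le2\tau}\Big\{t\alpha-\Lambda(t)+h\,\frac{t\,m_K(t)}{\sinh t}\Big\}\Big).$$
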